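# The Price of Balance: From Subset Sums to Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Data balancing lowers the variance of empirical averages by forcing an estimated joint distribution to have known marginals. We determine how many samples this requires, over all balancing algorithms, and find that the answer is arithmetic. When all atoms have mass below $1/2$, the smallest worst-case bias is of order $1/n$ if the marginals share a nontrivial subset sum, and exponentially small otherwise. For uniform marginals on an $m\times l$ table, it is determined up to logarithmic factors by the rational approximations to $l/m$. On square tables, every balancing algorithm therefore has larger worst-case error than the sample mean until $n\approx m^2$. For almost every $l\in[m,2m]$, about $m^{4/3}$ samples are necessary and sufficient for variance reduction.

## 1 Introduction

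Paired data are scarcer than unpaired data, in multimodal learning as in survey sampling. One often knows the distribution of each modality far better than their joint distribution. Data balancing, or raking (Deming and Stephan, 1940), uses this knowledge by rescaling the rows and columns of the empirical table toward the correct marginals.

Liu, Mehta, Pal and Harchaoui (2024) identified this operation inside several self-supervised training methods and proved that it reduces variance. Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where $|\mathcal X|=m$ and $|\mathcal Y|=l$. Its marginals $P_X,P_Y$ are known, with smallest atom $p_\star>0$ and largest atom $p^\star$. Let $P_n$ be the empirical measure of $n$ independent draws, and let $P_n^{(k)}$ be the result of $k$ rescalings. Write $Q(h)=\sum_{x,y}h(x,y)Q(x,y)$. For $\|h\|_\infty\le1$ and large $n$, their Appendix D.4 gives

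$$
\mathbb E\big[(P_n^{(k)}(h)-P(h))^2\big]\le\frac{\sigma_k^2}{n}+\tilde O\Big(\frac{m^4k^6}{p_\star^4n^{3/2}}\Big),
\qquad
\big|\mathbb EP_n^{(k)}(h)-P(h)\big|\le\tilde O\Big(\frac{m^2k^3}{p_\star^2n}\Big).
\tag{1}
$$

Here $\sigma_k^2\le\operatorname{Var}_P(h)$ is the reduced variance, recalled in Sec. 3. For uniform marginals and $k\ge2$, the remainder is negligible only when $n\gg m^{16}$. Liu et al. take $l=m$ for convenience.

We ask how much of this cost is imposed by balance itself. Let $\Pi$ be the set of couplings of $P_X$ and $P_Y$. A *balancing rule* is any, possibly randomized, map from the sample to a table $\hat P\in\Pi$. Like raking, it returns one table to be used for every $h$. Its best possible bias is

$$
\beta_n:=\inf_{\hat P}\sup_{P\in\Pi}\|\mathbb E_P\hat P-P\|_1 .
\tag{2}
$$

Every rule has mean squared error (MSE) at least $\beta_n^2$ for some $P$ and some $\|h\|_\infty\le1$. The sample mean always has MSE at most $1/n$.

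The quantity $\beta_n$ measures a conflict among nonnegativity, balance and unbiasedness. Any two of these are easy to obtain: use $P_n$, or $P_X\otimes P_Y$, or the signed table $P_n+(P_X-P_{n,X})\otimes P_Y+P_X\otimes(P_Y-P_{n,Y})$.

**Contributions.** In Sec. 2, we introduce the arithmetic quantities that govern $\beta_n$. In Sec. 3, we prove lower bounds for all balancing rules and construct a rule that nearly attains them while keeping the variance $\sigma_k^2/n$. The $1/n$ bias rate in (1) is unavoidable for a balancing rule exactly when the marginals share a subset sum. In Sec. 4, we deduce that the requirement $n\gg m^{16}$ can be lowered to about $m^2$ for square tables, and no further. Square tables are a worst case: the typical threshold is $m^{4/3}$.

## 2 Subset Sums of the Target Marginals

Let $V=\mathcal X\sqcup\mathcal Y$ and $d=m+l$. The *imbalance* of a set $S\subseteq V$ of rows and columns is
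$$\nu(S)=P_X(S\cap\mathcal X)-P_Y(S\cap\mathcal Y).$$
Every coupling puts mass at least $|\nu(S)|$ on the cells joining $S$ to its complement. For $t>0$, define

$$
\gamma=\min_{\emptyset\ne S\ne V}|\nu(S)|,\qquad
q(t)=\min\{|S|:S\neq\emptyset,\ |\nu(S)|<t\},\qquad
\kappa(t)=\frac d{q(t)}-1 .
$$

The function $\kappa$ is nondecreasing and vanishes for $t\le\gamma$. For $t>\gamma$ it is at least $1$, since $\nu(V\setminus S)=-\nu(S)$. The following examples have uniform marginals, the usual choice in self-supervised learning.

**Example 1: Square Tables.** If $l=m$, one row and one column form a set of imbalance zero. Thus $\gamma=0$ and $\kappa(t)\ge m-1$ for all $t$.

**Example 2: Coprime Tables.** A set with $i$ rows and $j$ columns has imbalance $(il-jm)/(ml)$. Hence $\gamma=1/(ml)$ if $m$ and $l$ are coprime, and $\gamma=0$ otherwise. Coprimality alone does not keep $\kappa$ small. For $l=m+1$, we have $\kappa(t)\ge m-1$ as soon as $t>1/(ml)$.

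**Example 3: Fibonacci Tables.** Let $m<l$ be consecutive Fibonacci numbers and let $\xi$ be the golden ratio. Classically, $|l/m-\xi|\le m^{-2}$ and $\operatorname{dist}(i\xi,\mathbb Z)\ge1/(3i)$. Therefore
$$\operatorname{dist}(il/m,\mathbb Z)\ge\frac2{9i}\qquad\text{for }1\le i\le m/3.\tag{3}$$
Only large sets can have small imbalance.

## 3 Theoretical Analysis of the Price of Balance

We state the main results and outline their proofs here. Complete proofs are in Appendices B and C.

**Preliminaries.** Throughout, $n$ is even and $c,C>0$ denote absolute constants. Following Liu et al., let $\mu_j$ be conditional expectation under $P$ given $X$ for odd $j$, and given $Y$ for even $j$. Put $\mathcal C_j=I-\mu_j$ and $\sigma_k^2=\operatorname{Var}_P(\mathcal C_1\cdots\mathcal C_kh)$.

Our first result concerns fixed marginals.

**Theorem 1.** *For all marginals, $\beta_n\le13d/n$. If $p^\star<1/2$, the following also hold.*

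*(a) If $\gamma=0$, then $\beta_n\ge cp_\star/n$ for all $n\ge20/p_\star^2$.*

*(b) If $\gamma>0$, then*
$$\gamma(1-2\gamma)^n\le\beta_n\le4d^2\exp\Big(-\frac{n\gamma}{512\log(ed)}\Big).$$

The second result gives the dependence on the size of the table.

**Theorem 2.** *(a) For uniform marginals with $3\le m\le l$ and $n\ge120l$,*
$$\frac cn\,\kappa\Big(\frac1{600n}\Big)\le\beta_n\le\frac{C\log n}n\,\kappa\Big(\frac{C\log^2n}n\Big)+n^{-10}.$$
*If moreover $l=m$, then $cm/n\le\beta_n\le26m/n$.*

*(b) For arbitrary marginals and $120/p_\star\le n\le c/(p^\star)^2$, we have $\beta_n\ge c/(np^\star)^2$.*

Since $\mathbb E_P\hat P$ is a polynomial in $P$, the lower bounds persist if (2) is restricted to strictly positive $P$. They also constrain approximately balanced estimators such as $P_n^{(k)}$. By Lemma 6, for any probability-valued estimator, the worst case of its bias plus twice its expected $\ell_1$ marginal error is at least $\beta_n$.

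**From Subset Sums to Bias.** A set of imbalance near zero can be joined to the rest of the table by just two links, one leaving its rows and one entering its columns. Give each link mass about $\eta\ll1/n$.

A nearly unbiased nonnegative rule can put almost no mass on a link it has not observed, because that link might lie elsewhere. A balanced rule must use both links or neither. It therefore uses them essentially only when both are observed. Doubling $\eta$ makes this event about four times as likely, although the correct answer only doubles. Proposition 5 turns this conflict into a bias of order $1/n$ for each of a family of disjoint sets.

**From Subset Sums to Variance Reduction.** Encode a cell by $z(x,y)=\mathbf 1_x-\mathbf 1_y\in\mathbb R^V$, and regard $\nu$ as the vector $(P_X,-P_Y)$. A table $Q$ has the target marginals exactly when $Q(z)=\nu$.

Let $Q_1,Q_2$ be the empirical measures of the two halves of the sample, and write $i'=3-i$. For $\tau>0$, set

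$$
H_i=Q_i(zz^\top)+\tau I,\qquad
\phi_i=H_i^{-1}\big(\nu-Q_{i'}(z)\big),\qquad
\tilde P=\frac12\sum_{i=1}^2(1+z^\top\phi_i)\,Q_i .
\tag{4}
$$

Each half is reweighted to correct the marginal error of the other. Because $\mathbb E[\phi_i\mid Q_i]=0$, the signed table $\tilde P$ is exactly unbiased. The rule $\hat P$ rounds $\tilde P$ into $\Pi$ as in Lemma 6.

**Theorem 3.** *Fix any marginals and any $\lambda>0$, and put*
$$\delta=\frac\lambda n\,\kappa\Big(\frac{\lambda\log(ed)}n\Big)+d^2e^{-\lambda/512}.$$
*There is a choice of $\tau$, depending only on $n$, $\lambda$ and the marginals, with the following property. For all $P\in\Pi$, $\|h\|_\infty\le1$ and $k\ge1$, we have $\|\mathbb E_P\hat P-P\|_1\le4\delta$ and*
$$
\sqrt{\mathbb E_P\big[(\hat P(h)-P(h))^2\big]}\le\Big(1+\frac{14}{\sqrt\lambda}\Big)\sqrt{\frac{\sigma_k^2+2k\delta/(dp_\star)}n}+4\delta .
$$

The theorem assumes no spectral gap. Its key step is Lemma 7, which uses the subset sums alone to bound the regularized effective resistances of *every* coupling, viewed as a weighted bipartite graph. This keeps the weights in (4) nonnegative even when $\tau$ is very small.

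## 4 Sample Size Thresholds

Consider uniform marginals with $m\le l\le2m$ and $m\to\infty$. Let $n=2\lceil m^\alpha\rceil$ for a fixed $\alpha>1$. We say that balancing *fails* if
$$\inf_{\hat P}\ \sup_{P\in\Pi,\ \|h\|_\infty\le1}n\,\mathrm{MSE}\to\infty.$$
We say that it *succeeds* if some rule has $\mathrm{MSE}\le(\sigma_k^2+o(1))/n$ uniformly over $P\in\Pi$, $\|h\|_\infty\le1$ and $1\le k\le\sqrt n$.

**Corollary 4.** *Balancing fails for every $l$ if $\alpha<4/3$, and succeeds for every $l$ if $\alpha>2$. If $4/3<\alpha<2$, then:*

- *it fails for $l=m$ and for $l=m+1$;*
- *it succeeds for all but $o(m)$ values of $l$, and for consecutive Fibonacci numbers.*

**Related Work.** Bickel et al. (1991) and Albertus and Berthet (2019) studied efficiency and Gaussian approximation with known marginals. Newey and Smith (2004) computed the $1/n$ bias terms of exponential tilting and related estimators. Duan et al. (2026) proved concentration for Sinkhorn-rescaled random matrices under a bounded-cost assumption. The bias and concentration bounds in these works, like (1), concern particular estimators.

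The closest precedent for Theorem 1 is the work of Niazadeh et al. (2021), continued by Paes Leme and Schneider (2022). They sample a vertex of a polytope with exactly the right mean, using an unbounded number of coin flips. Niazadeh et al. handle generic polytopes up to the boundary. For the nongeneric polytope of fixed-size subsets, they show that this is impossible with exponential stopping tails. That distinction anticipates our dichotomy, in a different sampling model and without minimax rates in the sample size or dimension. See also Jacob and Thiery (2015) on nonnegative unbiased estimation. The condition $\gamma>0$ is the classical nondegeneracy condition for transportation polytopes (Klee and Witzgall, 1968).

The rule (4) is assembled from known ideas: linear calibration (Deville and Särndal, 1992), sample splitting to remove bias (Mickey, 1959), and the rounding of Altschuler et al. (2017). Its analysis uses the link between resistances and sampling from Spielman and Srivastava (2011), and an exchangeability argument as in Mourtada and Rosasco (2022). To our knowledge, the lower bounds, the subset-sum resistance bound and the resulting thresholds are new.

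## 5 Conclusion

The variance reduction of Liu et al. is available at far smaller sample sizes than (1) requires, down to a limit set by the subset sums of the marginals. This limit is a worst-case one, and the hard distributions contain nearly isolated blocks. The upper bounds are for the rule (4), whose rounding step may put some mass on unobserved cells. We do not claim them for raking. It remains open to remove the logarithmic gaps and to find a matching analogue of Theorem 2(a) for nonuniform marginals.

# Appendix

## A Notation

| Symbol | Description |
|---|---|
| $N$ | The half-sample size $n/2$. |
| $R_+,R_-$ | Entrywise positive and negative parts of a table $R$. |
| $\operatorname{osc}(f)$ | $\max f-\min f$, for $f\in\mathbb R^V$. |
| $\lVert f\rVert_M$ | $(f^\top Mf)^{1/2}$, for a positive definite matrix $M$. |

A set $S\subseteq V$ *separates* the cell $(x,y)$ if it contains exactly one of $x,y$, that is, if $|z^\top\mathbf 1_S|=1$.

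## B From Subset Sums to Bias

We may assume that rules are deterministic, since averaging over the extra randomness preserves both the bias and membership in $\Pi$. Mass assigned to a rectangle $A\times B$ is always spread over it in proportion to $P_X\otimes P_Y$.

### B.1 Nearly Isolated Blocks

**Proposition 5.** *Let $0<\theta\le1/2$ and $\eta=\theta/(100n)$. Suppose there are partitions*
$$\mathcal X=A_+\cup A_-\cup A_1\cup\dots\cup A_K,\qquad \mathcal Y=B_+\cup B_-\cup B_1\cup\dots\cup B_K$$
*in which $A_\pm,B_\pm$ each have mass at least $\theta$. Suppose also that $a_i=P_X(A_i)$ and $b_i=P_Y(B_i)$ satisfy*
$$|a_i-b_i|\le\eta,\qquad w_i:=\min(a_i,b_i)\ge\frac{20}{\theta n}\qquad(1\le i\le K).$$
*Then $\beta_n\ge K\eta/1200$.*

*Proof.* **The family.** Give each block a state $\omega_i=(u_i,\zeta_i,\zeta_i')\in\{1,2\}\times\{\pm\}^2$. Define

$$
\begin{aligned}
P_\omega(A_i\times B_i)&=w_i-u_i\eta,\\
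P_\omega(A_i\times B_{\zeta_i})&=a_i-w_i+u_i\eta,\\
P_\omega(A_{\zeta'_i}\times B_i)&=b_i-w_i+u_i\eta .
\end{aligned}
$$

These rectangles exhaust the masses of $A_i$ and $B_i$. We call the last two the *links*. Each has mass at most $3\eta$.

Since $K\le\theta n/20$, we have $3\eta K\le\theta/2$. The unused masses $a'_\pm,b'_\pm$ of $A_\pm,B_\pm$ are therefore at least $\theta/2$. They have a common total $Z=a'_++a'_-=b'_++b'_-\ge\theta$. Complete $P_\omega$ to an element of $\Pi$ by assigning mass $a'_\zeta b'_{\zeta'}/Z$ to $A_\zeta\times B_{\zeta'}$. We call these four rectangles the *reservoir*.

Changing one state $\omega_i$ changes each unused mass by at most $3\eta$, and $Z$ by at most $\eta$. The probability of each reservoir cell is thus multiplied by at least
$$(1-6\eta/\theta)^2(1-\eta/\theta)\ge1-0.13/n.$$
So reservoir observations contribute a factor of at least $0.87$ to the likelihood ratio of any sample. The other blocks and their links are unchanged.

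**One block.** Fix a rule $\hat P$, and let
$$\varepsilon_i(\omega)=\sum_{x\in A_i\text{ or }y\in B_i}\big|\mathbb E_\omega\hat P(x,y)-P_\omega(x,y)\big|.$$
Fix $i$ and all states other than $\omega_i$. Let $\varepsilon$ be the maximum of $\varepsilon_i$ over the eight values of $\omega_i$. We claim that $\varepsilon\ge\eta/74$.

Let $D=w_i-\hat P(A_i\times B_i)$. Because $\hat P\in\Pi$,
$$0\le D\le w_i,\qquad D\le\hat P(A_i\times B_i^c),\qquad D\le\hat P(A_i^c\times B_i).$$
Write $\mathbb E$ and $\mathbb E^*$ for expectation in the states $(1,+,+)$ and $(2,+,+)$. Then $\mathbb ED\ge\eta-\varepsilon$ and $\mathbb E^*D\le2\eta+\varepsilon$.

Let $E_1$ be the event that no observation falls in $A_i\times B_+$. On $E_1$, the likelihood in state $(1,-,+)$ is at least $0.87$ times that in state $(1,+,+)$. The former state gives $A_i\times B_+$ mass zero, and the latter gives $A_i\times(B_i\cup B_+)^c$ mass zero. By nonnegativity,

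$$
\mathbb E[D\mathbf 1_{E_1}]\le\mathbb E\big[\hat P(A_i\times B_+)\mathbf 1_{E_1}\big]+\mathbb E\hat P\big(A_i\times(B_i\cup B_+)^c\big)\le\frac{\varepsilon}{0.87}+\varepsilon\le3\varepsilon .
$$

Symmetrically, $\mathbb E[D\mathbf 1_{E_2}]\le3\varepsilon$, where $E_2$ is the event that no observation falls in $A_+\times B_i$.

Let $E_3$ be the event that more than $2nw_i$ observations fall in $A_i\times B_i$. The Chernoff bound gives
$$\mathbb E[D\mathbf 1_{E_3}]\le w_ie^{-nw_i/3}\le\eta/10.$$
The last step uses $nw_i\ge20/\theta\ge40$ and $u^2e^{-u/3}\le0.003$ for $u\ge40$.

On $G=(E_1\cup E_2\cup E_3)^c$, consider the likelihood ratio of state $(2,+,+)$ to state $(1,+,+)$. Both links are observed. One has ratio $2$ and the other has ratio at least $3/2$. The rectangle $A_i\times B_i$ contributes at least
$$(1-2\eta/w_i)^{2nw_i}\ge1-4n\eta\ge0.98.$$
The whole ratio is therefore at least $3\cdot0.98\cdot0.87>5/2$. Consequently,
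$$2\eta+\varepsilon\ge\mathbb E^*D\ge\tfrac52\,\mathbb E[D\mathbf 1_G]\ge\tfrac52(0.9\eta-7\varepsilon),$$
which proves the claim.

**All blocks.** By the claim, the average of $\varepsilon_i(\omega)$ over all $\omega$ is at least $\eta/592$. Each cell is counted in at most two of the $\varepsilon_i$. Hence $\|\mathbb E_\omega\hat P-P_\omega\|_1\ge K\eta/1184$ for some $\omega$. ∎

### B.2 Proof of the Lower Bounds

**Theorem 1(a).** Choose a nontrivial $S=A_1\sqcup B_1$ with $\nu(S)=0$. Passing to the complement if necessary, we have $p_\star\le P_X(A_1)=P_Y(B_1)\le1/2$. Since $p^\star<1/2$, at least two rows and two columns remain. Apply Proposition 5 with $K=1$ and $\theta=p_\star$. ∎

**Theorem 1(b).** Choose $S$ with $\nu(S)=\gamma$, and put $A=S\cap\mathcal X$ and $B=\mathcal Y\setminus S$. Then $P_X(A)+P_Y(B)=1+\gamma$, so every coupling gives $A\times B$ mass at least $\gamma$.

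By symmetry, assume $P_Y(B)>1/2$. Split $B$ into nonempty sets $B_\pm$, each of mass at least $p_\star\ge\gamma$. Define $P^{\pm}\in\Pi$ by the following masses.

| | $B^c$ | $B_\pm$ | $B_\mp$ |
|---|---|---|---|
| $A$ | $P_Y(B^c)$ | $\gamma$ | $0$ |
| $A^c$ | $0$ | $P_Y(B_\pm)-\gamma$ | $P_Y(B_\mp)$ |

The entrywise minimum of $P^+$ and $P^-$ has mass $1-2\gamma$. The minimum of their $n$-fold products thus has mass at least $(1-2\gamma)^n$, and
$$\mathbb E_{P^+}\hat P(A\times B_-)+\mathbb E_{P^-}\hat P(A\times B_+)\ge\gamma(1-2\gamma)^n.$$
Each term is at most half of the corresponding $\ell_1$ bias. ∎

For the next two proofs, take $\theta=1/6$, so that $\eta=1/(600n)$.

**Theorem 2(a).** We may assume $\kappa(\eta)>0$, so $q=q(\eta)\le d/2$. Choose a set with $i$ rows and $j$ columns such that $i+j=q$ and $|i/m-j/l|<\eta<1/(2l)$. Then $i,j\ge1$, so both masses are at least $1/l\ge120/n$.

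Let $w=\max(i/m,j/l)$. Since $q/d$ lies between the two fractions, $w<q/d+\eta$. This gives $w\le2q/d$. It also gives $w\le1/2$, because either fraction, if larger than $1/2$, is at least $1/2+1/(2l)$.

Take $K=\lfloor1/(2w)\rfloor\ge d/(8q)$ disjoint sets with $i$ rows and $j$ columns each. At least half of the rows remain, and hence at least two. They can be split into two parts of mass at least $1/6$, and likewise for the columns. Proposition 5 gives $\beta_n\ge c\kappa(\eta)/n$. For $l=m$, use Example 1. ∎

**Theorem 2(b).** Assume $120/p_\star\le n\le1/(7200(p^\star)^2)$. This implies $\eta<p_\star$ and $p^\star\le1/6$.

Starting from $S_0=\emptyset$, form $S_{j+1}$ by adding an unused row if $\nu(S_j)\le0$, and an unused column otherwise. Stop after $J=\lfloor1/(2p^\star)\rfloor$ steps. At most half of the mass on either side is used, and $|\nu(S_j)|\le p^\star$ throughout.

Cover $[-p^\star,p^\star]$ by at most $3p^\star/\eta$ intervals of length $\eta$. One of them contains at least $\eta/(6(p^\star)^2)\ge2$ of the $J+1$ numbers $\nu(S_j)$. Successive differences of the corresponding sets give $K\ge\eta/(12(p^\star)^2)$ disjoint nonempty sets with $|\nu|\le\eta$.

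Since $\eta<p_\star$, each of these sets contains both a row and a column. Both of its masses are therefore at least $p_\star\ge120/n$. Since $p^\star\le1/6$, the remaining rows and the remaining columns each split into two parts of mass at least $1/6$. Proposition 5 completes the proof. ∎

## C Statistical Analysis of the Split-Sample Rule

### C.1 Technical Tools and Intermediate Results

The first lemma adapts the rounding of Altschuler et al. (2017) to signed tables.

**Lemma 6.** *Any real table $R$ can be rounded to $\hat R\in\Pi$ with*
$$\|\hat R-R\|_1\le5\|R_-\|_1+2\|R(z)-\nu\|_1.$$

*Proof.* Let $F=R_+$ and $\Delta=\|F(z)-\nu\|_1$. Then $\Delta\le\|R(z)-\nu\|_1+2\|R_-\|_1$. Scale down the rows of $F$ that exceed their targets, and then the columns that do. The removed mass $r$ satisfies
$$r\le\|(F_X-P_X)_+\|_1+\|(F_Y-P_Y)_+\|_1=\Delta/2+\|F\|_1-1.$$
The row and column deficits are now nonnegative, with common total $1-\|F\|_1+r$. If this total is positive, add their outer product divided by it. The result lies in $\Pi$, and its distance from $F$ is at most
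$$2r+1-\|F\|_1\le\Delta+\|F\|_1-1\le2\Delta.$$
Adding $\|F-R\|_1=\|R_-\|_1$ gives the claim. ∎

For the rest of the appendix, except in C.3, set $t=\lambda\log(ed)/n$ and $q=q(t)$, and let

$$
\tau=\begin{cases}\lambda/(nq),&q<d,\\ e^{-\lambda}/d,&q=d,\end{cases}
\qquad H=P(zz^\top)+\tau I,\qquad\rho=\frac{12n}\lambda .
$$

**Lemma 7.** *For every $P\in\Pi$ and $f\in\mathbb R^V$, we have $\operatorname{osc}(f)^2\le\rho\|f\|_H^2$. Equivalently, $\|\mathbf 1_u-\mathbf 1_v\|_{H^{-1}}^2\le\rho$ for all $u,v\in V$.*

*Proof.* Order $V$ so that $f(v_1)\ge\dots\ge f(v_d)$. Put $S_j=\{v_1,\dots,v_j\}$ and $\Delta_j=f(v_j)-f(v_{j+1})$. For each cell, $|z^\top f|$ is the sum of $\Delta_j$ over those $j$ for which $S_j$ separates it. Hence
$$P\big((z^\top f)^2\big)\ge\sum_j\Delta_j^2\,P\big(|z^\top\mathbf 1_{S_j}|\big)\ge\sum_j\Delta_j^2\,|\nu(S_j)|.$$

For $0\le i<j<q$, the set $S_j\setminus S_i$ is nonempty and has fewer than $q$ elements. The numbers $0=\nu(S_0),\nu(S_1),\dots,\nu(S_{q-1})$ are therefore pairwise at distance at least $t$. Summing separately over the positive and negative ones gives
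$$\sum_{j=1}^{q-1}\frac1{|\nu(S_j)|}\le\frac2t\sum_{r=1}^d\frac1r\le\frac{2n}\lambda .$$
By the Cauchy–Schwarz inequality,
$$f(v_1)-f(v_q)\le\sqrt{2n/\lambda}\,\sqrt{P((z^\top f)^2)}.$$

This proves the lemma if $q=d$. Otherwise, $f(v_q)\le\|f\|_2/\sqrt q=\sqrt{n/\lambda}\,\sqrt\tau\,\|f\|_2$. Adding the two bounds gives $\max f\le\sqrt{3n/\lambda}\,\|f\|_H$. The same argument applies to $-f$. ∎

We next record three deterministic properties of (4), valid for any $\tau>0$:

$$
\mathbf 1_V^\top\phi_i=0,\qquad\tilde P(z)=\nu-\frac\tau2(\phi_1+\phi_2),\qquad\|\tilde P\|_1\le2d-1 .
\tag{5}
$$

The first two follow from $H_i\phi_i=(P-Q_{i'})(z)$ and $\mathbf 1_V^\top z=0$. For the third, let $S$ be a superlevel set of $\phi_i$, so that $\mathbf 1_S^\top\phi_i\ge0$. Then

$$
\sum_{\text{cells separated by }S}Q_i\,|z^\top\phi_i|=\mathbf 1_S^\top Q_i(zz^\top)\phi_i=(P-Q_{i'})(z^\top\mathbf 1_S)-\tau\mathbf 1_S^\top\phi_i\le2 .
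$$

Every cell with $z^\top\phi_i\ne0$ is separated by one of at most $d-1$ such sets. Thus $Q_i(|z^\top\phi_i|)\le2(d-1)$, which gives the third property.

Define the events
$$\mathcal G_i=\{H_i\succeq H/2\},\qquad\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\{\operatorname{osc}(\phi_1)\le1,\ \operatorname{osc}(\phi_2)\le1\}.$$
On $\mathcal G_i$, every vector $b$ satisfies
$$\|H_i^{-1}b\|_H\le2\|b\|_{H^{-1}}.\tag{6}$$

**Lemma 8.** $\mathbb P(\mathcal G^c)\le2d^2e^{-\lambda/256}$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). If $M_j$ are independent, centered, symmetric $d\times d$ matrices with $M_j\preceq rI$ and $\sum_j\mathbb EM_j^2\preceq vI$, then the largest eigenvalue of $\sum_jM_j$ exceeds $u$ with probability at most $d\exp(-u^2/(2v+2ru/3))$.

Let $\bar z=H^{-1/2}z$. Then $\|\bar z\|_2^2\le\rho$ by Lemma 7, and $P(\bar z\bar z^\top)\preceq I$. Take $M_j=(P(\bar z\bar z^\top)-\bar z_j\bar z_j^\top)/N$ over the observations in half $i$. Their sum is $I-H^{-1/2}H_iH^{-1/2}$. With $r=v=\rho/N$ and $u=1/2$,
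$$\mathbb P(\mathcal G_i^c)\le de^{-3N/(28\rho)}\le de^{-\lambda/256}.$$

Now condition on $Q_i$ and assume $\mathcal G_i$. For distinct $u,v\in V$, put $f=H_i^{-1}(\mathbf 1_u-\mathbf 1_v)$. Then
$$\phi_i(u)-\phi_i(v)=(P-Q_{i'})(z^\top f).$$
By (6) and Lemma 7, $\|f\|_H\le2\sqrt\rho$. Hence $P((z^\top f)^2)\le4\rho$ and $|z^\top f|\le2\rho$. The scalar Bernstein inequality bounds the conditional probability of $\phi_i(u)-\phi_i(v)>1$ by $e^{-3N/(32\rho)}=e^{-\lambda/256}$. A union bound over $i$ and the $d(d-1)$ ordered pairs finishes the proof. ∎

### C.2 Proof of Theorem 3

**Bias.** On $\mathcal G$, the table $\tilde P$ is nonnegative, and $\|\phi_i\|_\infty\le1$ by (5). Lemma 6 and (5) therefore give
$$\|\hat P-\tilde P\|_1\le2\tau d\,\mathbf 1_{\mathcal G}+2d\,\mathbf 1_{\mathcal G^c}.$$
If $q<d$, then $d/q\le2\kappa(t)$. In both cases, $\tau d\le2\lambda\kappa(t)/n+e^{-\lambda}\le2\delta$. Together with Lemma 8, this yields
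$$2\tau d+2d\sqrt{\mathbb P(\mathcal G^c)}\le\frac{4\lambda\kappa(t)}n+(1+2\sqrt2)d^2e^{-\lambda/512}\le4\delta.\tag{7}$$
Since $\mathbb E\tilde P=P$, the bias bound follows.

**Mean squared error.** Define
$$\psi=H^{-1}P(hz),\qquad\psi_i=H_i^{-1}Q_i(hz),\qquad g=h-z^\top\psi,\qquad s^2=P(g^2).$$
Substituting in (4) gives
$$(\tilde P-P)(h)=(P_n-P)(g)-\tfrac12(T_1+T_2),\qquad T_i=(Q_{i'}-P)\big(z^\top(\psi_i-\psi)\big).$$
The first term has second moment at most $s^2/n$. For the others, note that $H_i(\psi_i-\psi)=(Q_i-P)(gz)$. Independence of the halves, (6) and Lemma 7 give, in turn,

$$
\mathbb E[T_i^2\mathbf 1_{\mathcal G_i}]\le\frac1N\mathbb E\big[\|\psi_i-\psi\|_H^2\mathbf 1_{\mathcal G_i}\big]\le\frac4N\mathbb E\|(Q_i-P)(gz)\|_{H^{-1}}^2\le\frac{4\rho s^2}{N^2}=\frac{192s^2}{\lambda n}.
$$

On $\mathcal G$ we have $|\hat P(h)-\tilde P(h)|\le2\tau d$, and always $|\hat P(h)-P(h)|\le2$. Minkowski's inequality and (7) now give
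$$\sqrt{\mathbb E[(\hat P(h)-P(h))^2]}\le\Big(1+\frac{14}{\sqrt\lambda}\Big)\frac s{\sqrt n}+4\delta.$$

**Comparison with $\sigma_k^2$.** Put $g_j=\mu_j\mathcal C_{j+1}\cdots\mathcal C_kh$ for $1\le j\le k$. Telescoping and orthogonality give
$$h-\sum_jg_j=\mathcal C_1\cdots\mathcal C_kh,\qquad\sum_jP(g_j^2)=P(h^2)-\sigma_k^2\le1.$$
Let $f$ equal $\sum_{j\text{ odd}}g_j$ on $\mathcal X$ and $-\sum_{j\text{ even}}g_j$ on $\mathcal Y$. Then $z^\top f=\sum_jg_j$, and $\|f\|_2^2\le k/p_\star$ by the Cauchy–Schwarz inequality. The vector $\psi$ minimizes $P((h-z^\top f)^2)+\tau\|f\|_2^2$ over all $f$. Hence
$$s^2\le\sigma_k^2+\frac{k\tau}{p_\star}\le\sigma_k^2+\frac{2k\delta}{dp_\star}.\qquad∎$$

### C.3 A Bias Bound without Logarithms

We prove $\beta_n\le13d/n$ using (4) with $\tau=4/n$. Write $W=NH_1=\sum_{j\le N}z_jz_j^\top+2I$. For a fresh observation $z_0$, let $u=z_0^\top W^{-1}z_0$, so that $u\le1$. The Sherman–Morrison formula gives
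$$z_0^\top(W+z_0z_0^\top)^{-1}z_0=\frac u{1+u}\ge\frac u2.$$
The $N+1$ variables $z_j^\top(W+z_0z_0^\top)^{-1}z_j$ are exchangeable and sum to at most $d$. Therefore $\mathbb Eu\le2d/(N+1)\le4d/n$.

The vector $\nu-Q_2(z)$ is centered and independent of $H_1$, with covariance at most $P(zz^\top)/N$. Consequently,
$$\mathbb E\big[Q_1((z^\top\phi_1)^2)+\tau\|\phi_1\|_2^2\big]=\mathbb E\|\nu-Q_2(z)\|_{H_1^{-1}}^2\le\mathbb Eu\le4d/n.$$
The same bound holds for the other half.

The inequality $(1+a)_-\le a^2/4$ now gives $\mathbb E\|\tilde P_-\|_1\le d/n$. By (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\tilde P(z)-\nu\|_1\le\sqrt{\tau d}\,\sqrt{4d/n}=4d/n.$$
Since $\tilde P$ is unbiased, Lemma 6 bounds the bias of $\hat P$ by $5d/n+8d/n$. ∎

### C.4 Proof of the Remaining Results

**Upper bounds in Theorems 1 and 2.** For Theorem 1(b), apply Theorem 3 with $\lambda=n\gamma/\log(ed)$ and use $\kappa(\gamma)=0$. For Theorem 2(a), take $\lambda=6144\log n$ and use $ed\le n$. The bound $26m/n$ follows from C.3. ∎

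**Corollary 4.** Balancing fails whenever $n\beta_n^2\to\infty$. For $\alpha<4/3$, Theorem 2(b) gives $n\beta_n^2\ge cm^4/n^3\to\infty$. For $\alpha<2$ and $l\in\{m,m+1\}$, Theorem 2(a) and Examples 1 and 2 give $n\beta_n^2\ge cm^2/n\to\infty$.

For success, apply Theorem 3 with $\lambda=\log^2n$. Since $dp_\star\ge1$ and $\sigma_k\le1$, it suffices to show that $\sqrt n\,\delta\to0$. For $\alpha>2$, this follows from $\kappa\le3m$.

Now let $\alpha>4/3$ and $\epsilon=m^{-1/3}/\log m$. Call $l$ *typical* if
$$\operatorname{dist}(il/m,\mathbb Z)\ge\epsilon\qquad\text{for all }1\le i\le m^{1/3}.$$
For typical $l$, every nonempty $S$ with $|S|\le m^{1/3}$ has $|\nu(S)|\ge\epsilon/l$. This exceeds $t=\lambda\log(ed)/n$ for large $m$. Thus $\kappa(t)\le3m^{2/3}$, and $\sqrt n\,\delta\to0$ uniformly over typical $l$. Large Fibonacci pairs are typical by (3).

It remains to count the exceptions. Fix $i$ and let $r=\gcd(i,m)\le i$. As $l$ ranges over $(m,2m]$, the residue $il\bmod m$ equals each multiple of $r$ exactly $r$ times. Hence at most $2\epsilon m+r$ values of $l$ violate the condition for this $i$. Summing over $i\le m^{1/3}$ leaves at most $2m/\log m+m^{2/3}=o(m)$ atypical values. ∎
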